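\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\title{The Cost of Universal Approximation for an ODENet and a ResNet:
Sharp Rates and Two Smoothness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how large the parameters of the $(\alpha,\beta,\gamma)$-type ODENet of Aizawa, Kimura and Matsui must be to reach a given accuracy. Let the input dimension be $n\geq2$, let the activation function be ReLU, and call the $L^1$ norm in time of the parameters the cost. Approximating every $s$-H\"older function on the unit ball within $\eta$ requires a cost of exact order $\eta^{-1/s}\log(1/\eta)$ if $s<(n-1)/2$, of exact order $\eta^{-(n+3-2s)/(4s)}$ if $(n-1)/2\leq s<(n+3)/2$, and of exact order $\log(1/\eta)$ otherwise. Thus the exponent never exceeds $1/s$, although the hidden dynamics is affine and the corresponding exponent for shallow networks grows linearly in $n$. We prove the result for every positive integer power of ReLU, and also for the associated ResNet with small residual steps.
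\end{abstract}

\section{Introduction}\label{sec1}

A residual network, or ResNet \cite{he}, transforms its input by a long sequence of updates $x^{(l+1)}=x^{(l)}+f^{(l)}(x^{(l)})$. When the updates are small, the network is modelled by the flow of an ordinary differential equation, which is called an ODENet \cite{chen}. Aizawa, Kimura and Matsui \cite{akm} introduced a very economical model of this kind:
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
x'(t)&=\beta(t)x(t)+\gamma(t), & x(0)&=\xi\in\R^n,\\
y'(t)&=\alpha(t)\odot\boldsymbol{\sigma}(Ax(t)), & y(0)&=0\in\R^m.
\end{aligned}\right.
\end{equation}
Here $A$ is a fixed $m\times n$ matrix, $\boldsymbol\sigma$ applies an activation function $\sigma$ to each component, and $\odot$ is the componentwise product. The output is $y(T)$, and the design parameters are $\alpha$, $\beta$ and $\gamma$. They proved that this model has the universal approximation property (UAP) when $A$ has rank $m$. Their proof steers the affine map $\xi\mapsto x(t)$ through the neurons of a shallow network, one after another. It gives no estimate of the size of the parameters.

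The form of \eqref{eq:ode} raises a question that has no counterpart for shallow networks. Each output is a superposition of neurons lying on a single curve. One pays through $\alpha$ for the coefficients of the neurons, and through $\beta$ and $\gamma$ for the journey between them. \emph{What is the least total payment that achieves accuracy $\eta$?} The hyperplanes of $\R^n$ form an $n$-dimensional family, so one might expect a tour of sufficiently many of them to cost a power of $1/\eta$ whose exponent grows with $n$. We show that this is false, and we find the exact order.

The UAP is known for several other narrow architectures; see, for example, \cite{kidger,kmm}. The size of the parameters has mainly been studied in two settings, which are summarized in Table \ref{table:earlier}. For shallow networks, Yang and Zhou \cite{yz} bounded the sum of the weights needed for H\"older functions, and Siegel and Xu \cite{sx} found the metric entropy of the networks with a bounded sum. For ODENets with nonlinear hidden dynamics, Ruiz-Balet and Zuazua \cite{rz} gave constructive upper bounds on the controls, and Li, Lin and Shen \cite{lls} estimated the time horizon in dimension one. Cheng, Li, Lin and Shen \cite{clls} identified the least time horizon with a sub-Finsler distance. They also showed that, for a nonlinear ReLU system, one finite horizon serves all accuracies if the target is smooth enough. We are not aware of an earlier rate for the parameters of \eqref{eq:ode}.

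\begin{table}[ht]
\centering\small
\caption{Results on the size of the parameters}\label{table:earlier}
\begin{tabular}{lll}
References & Model & Result \\ \hline
\cite{yz,sx} & Shallow network & Rates for the sum of the weights \\
\cite{rz} & Nonlinear ODENet & Upper bounds on the controls \\
\cite{lls,clls} & Nonlinear ODENet & Least time horizon, explicit for $n=1$ \\
Theorem \ref{thm:ode} & ODENet \eqref{eq:ode} & Exact order for all $n\geq2$ and $s>0$ \\ \hline
\end{tabular}
\end{table}

Table \ref{table:compare} compares our result for ReLU with the optimal result for shallow networks (see Remark \ref{rem:shallow}). Both are expressed by the weight decay penalty, that is, the sum or the integral of the squares of the parameters. For rough targets, the affine hidden dynamics removes the dimension from the exponent.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
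\caption{Order of the least weight decay penalty for $s$-H\"older targets (ReLU, $T=1$)}\label{table:compare}
\begin{tabular}{l|l|l}
Smoothness & Shallow network & ODENet \eqref{eq:ode} \\ \hline
$s<\frac{n-1}{2}$ & $\eta^{-(n+3-2s)/(2s)}$ & $\eta^{-2/s}\log^2(1/\eta)$ \\
$\frac{n-1}{2}\leq s<\frac{n+3}{2}$ & $\eta^{-(n+3-2s)/(2s)}$ & $\eta^{-(n+3-2s)/(2s)}$ \\
$s>\frac{n+3}{2}$ & $1$ & $\log^2(1/\eta)$ \\ \hline
\end{tabular}
\end{table}

The reason is geometric. Each row of $A$ reads only one direction of $x$. The other $n-1$ directions can be stretched exponentially at linear cost, and afterwards a tiny $\beta$ turns the hyperplane of the current neuron. This hyperplane always contains the input whose current state is $x=0$, which we call the pivot. Turning about the pivot is therefore almost free, and the main expense is to move the pivot. Our upper bounds come from two ways of moving it. For the lower bounds, we show that a network of small cost has few essentially different pivots.

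Several tools come from the theory of ridge functions. Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{gssv} proved, for integer $s$, that sums of $N$ arbitrary functions of $n-1$ linear forms have the approximation rate $N^{-s}$. This is the closest precedent for our exponent $1/s$. We need such a decomposition with bounds on its terms, and we take it from Logan and Shepp \cite{ls}. Lower bounds by polynomial projection and counting of sign vectors go back to Maiorov \cite{maiorov}. Concatenating elementary flows is a standard method in the control of ODENets \cite{rz}.

In Section \ref{sec2}, we define the cost, state the theorems for the ODENet and the ResNet, and prove them after some lemmas. Section \ref{sec3} is the conclusion. A lemma on polynomial projections is proved in Appendix \ref{app}.

\section{The optimal cost for $(\alpha,\beta,\gamma)$-type ODENet and $(\alpha,\beta,\gamma)$-type ResNet}\label{sec2}

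\subsection{Definition of the target class}

Throughout, $n\geq2$, $m\geq1$ and $k\geq1$ are integers, $2\leq p\leq\infty$, and $D$ is the closed unit ball of $\R^n$. The activation function is
\[
\sigma(t)=t_+^k=\max(t,0)^k .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the norm of $L^2(D)$. The space of polynomials on $\R^n$ of degree at most $N$ is $\cP_N$. Positive constants $C,c,C_1,c_1,\dots$ depend only on $n,m,k,p,A$ and the smoothness $s$; those without an index may change from line to line. We write $X\asymp Y$ if $cY\leq X\leq CY$. The two thresholds are
\[
s_0:=\frac{n-1}{2},\qquad s_1:=\frac{n+2k+1}{2}=s_0+k+1 .
\]

\begin{definition}[H\"older ball]
Let $s=j+\lambda$, where $j\geq0$ is an integer and $0<\lambda\leq1$. Consider the functions on $\R^n$ whose partial derivatives of orders $0,\dots,j$ are bounded by $1$ and whose partial derivatives of order $j$ are $\lambda$-H\"older continuous with constant $1$. We denote the set of their restrictions to $D$ by $\cH^s$.
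\end{definition}

\subsection{Main Theorem for $(\alpha,\beta,\gamma)$-type ODENet}

\begin{definition}[Cost of an ODENet]
Let $\alpha$, $\beta$ and $\gamma$ be integrable functions on $[0,T]$ with values in $\R^m$, $\R^{n\times n}$ and $\R^n$. Following \cite{akm}, we call the map $H=[\xi\mapsto y(T)]$ given by \eqref{eq:ode} an $(\alpha,\beta,\gamma)$-type ODENet. Its cost is
\[
\int_0^T\big(|\alpha(t)|+\|\beta(t)\|+|\gamma(t)|\big)\,dt .
\]
Let $R_s(\eta)$ be the infimum of all $R$ such that, for every $F\in(\cH^s)^m$, some ODENet $H$ of cost at most $R$ satisfies $\|H-F\|_{L^p(D;\R^m)}\leq\eta$.
\end{definition}

A change of the time variable preserves both the output and the cost, so $R_s(\eta)$ does not depend on $T$.

\begin{theorem}[Optimal cost for $(\alpha,\beta,\gamma)$-type ODENet]\label{thm:ode}
Suppose that $A$ has no zero row, and let $s>0$. For all sufficiently small $\eta>0$,
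\begin{equation}\label{eq:main}
R_s(\eta)\asymp
\begin{cases}
\eta^{-1/s}\log(1/\eta), & 0<s<s_0,\\[2pt]
\eta^{-(s_1-s)/((k+1)s)}, & s_0\leq s<s_1,\\[2pt]
\log(1/\eta), & s\geq s_1.
\end{cases}
\end{equation}
The upper bounds are attained with design parameters of class $C^\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Under the constraint $|\alpha|+\|\beta\|+|\gamma|\leq1$, the least time horizon that gives accuracy $\eta$ on $(\cH^s)^m$ has the order \eqref{eq:main}. For fixed $T$, the least sufficient bound on $\int_0^T(|\alpha|^2+\|\beta\|^2+|\gamma|^2)\,dt$ has the order $R_s(\eta)^2/T$.
\end{corollary}

Indeed, the upper bounds follow by changing time so that the cost is spent at a constant rate, and the lower bounds follow from H\"older's inequality.

\begin{remark}
For ReLU and Lipschitz targets, the cost has order $\eta^{-3/4}$ for $n=2$, order $\eta^{-1}$ for $n=3$, and order $\eta^{-1}\log(1/\eta)$ for every $n\geq4$. For every $k$, the cost at $s=s_0$ has order $\eta^{-1/s}$, without a logarithm.
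\end{remark}

\subsection{Main Theorem for $(\alpha,\beta,\gamma)$-type ResNet}

\begin{definition}[Cost of a ResNet]
The $(\alpha,\beta,\gamma)$-type ResNet of \cite{akm} is the map $[\xi\mapsto y^{(L)}]$ given by $x^{(0)}=\xi$, $y^{(0)}=0$ and
\[
\left\{\begin{aligned}
x^{(l)}&=x^{(l-1)}+\beta^{(l)}x^{(l-1)}+\gamma^{(l)},\\
y^{(l)}&=y^{(l-1)}+\alpha^{(l)}\odot\boldsymbol\sigma(Ax^{(l)}),
\end{aligned}\right.\qquad l=1,\dots,L.
\]
Its cost is $\sum_l(|\alpha^{(l)}|+\|\beta^{(l)}\|+|\gamma^{(l)}|)$. We define $R_s^{\mathrm{res}}(\eta)$ in the same way as $R_s(\eta)$, using ResNets of any depth with $\|\beta^{(l)}\|\leq1/2$ for all $l$.
\end{definition}

\begin{theorem}[Optimal cost for $(\alpha,\beta,\gamma)$-type ResNet]\label{thm:res}
Under the assumptions of Theorem \ref{thm:ode}, $R_s^{\mathrm{res}}(\eta)$ also has the order \eqref{eq:main}. The upper bounds are attained with a depth polynomial in $1/\eta$.
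\end{theorem}

\subsection{Some lemmas}

In this subsection, $m=1$ and $A=(1,0,\dots,0)$, so that $y'=\alpha\sigma(x_1)$. Let $\cS_R$ be the set of these ODENets with cost at most $R$, regarded as functions on $\R^n$. We write $\bar x=(x_2,\dots,x_n)$.

\subsubsection{Lemmas for the upper bounds}

Each of the following \emph{moves} is the time-one map of \eqref{eq:ode} for constant parameters, only one of which is nonzero.
\begin{center}
\begin{tabular}{lll}
Move & Action & Cost \\ \hline
Dilation & $x_i\mapsto\lambda x_i$, $\lambda>0$ & $|\log\lambda|$ \\
Shear & $x_1\mapsto x_1+v\cdot\bar x$ & $|v|$ \\
Translation & $x\mapsto x+q$ & $|q|$ \\
Rotation & $x\mapsto Ox$, $O\in SO(n)$ & at most $\pi\sqrt n$ \\
Read-out & $y\mapsto y+a\sigma(x_1)$ & $|a|$ \\ \hline
\end{tabular}
\end{center}
A finite sequence of moves is an ODENet with smooth parameters and the same total cost. To see this, multiply the constant parameters by nonnegative bump functions of integral one on successive subintervals of $[0,T]$.

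Let $\cM_R\subset\cS_R$ be the set of outputs of finite sequences of moves that have cost at most $R$ and end with $x=\xi$. Any sequence can be made to end in this way by undoing its moves on $x$, which at most doubles the cost. Concatenation gives
\begin{equation}\label{eq:concat}
\cM_R+\cM_{R'}\subset\cM_{R+R'},\qquad H\circ\psi\in\cM_{R+2r},
\end{equation}
whenever $H\in\cM_R$ and $\psi$ is a composition of moves on $x$ of total cost $r$.

Let $\Sigma(K,B)$ be the set of shallow networks
\begin{equation}\label{eq:shallow}
G(\xi)=\sum_{j=1}^Ka_j\sigma(w_j\cdot\xi+b_j),\qquad |w_j|^2+b_j^2=1,\quad\sum_{j=1}^K|a_j|\leq B .
\end{equation}

\begin{lemma}\label{lem:compile}
Let $K,B\geq2$, and let $G$ be given by \eqref{eq:shallow}.
\begin{enumerate}[(i)]
\item $G$ agrees on $D$ with an element of $\cM_R$, where $R\leq C(B^{1/(k+1)}+\log K)$.
\item Suppose that all $w_j$ are orthogonal to one unit vector, and let $0<\eta<1$. Then $\|G-H\|_{C(D)}\leq\eta$ for some $H\in\cM_R$, where $R\leq C\log(KB/\eta)$.
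\end{enumerate}
\end{lemma}

\begin{proof}
Assume first that $|b_j|\leq|w_j|$ for all $j$. Divide the terms into $2n$ groups according to which of $\pm e_1,\dots,\pm e_n$ has the largest inner product with $w_j$. By \eqref{eq:concat}, it suffices to treat one group, and after a rotation we may assume $w_j\cdot e_1\geq|w_j|/\sqrt n$. By the homogeneity of $\sigma$,
\[
G(\xi)=\sum_j\tilde a_j\sigma(\xi_1+v_j\cdot\bar\xi+\tilde b_j),\qquad |v_j|,|\tilde b_j|\leq\sqrt n,\quad|\tilde a_j|\leq|a_j| .
\]
Order the terms so that $\tilde b_1\leq\tilde b_2\leq\cdots$, and put $v_0=0$, $\tilde b_0=0$.

Let $r\geq1$. We first use dilations to reach $x_1=r\xi_1$ and $\bar x=rK\bar\xi$. Then, for $j=1,2,\dots$, we shear by $(v_j-v_{j-1})/K$ and translate $x_1$ by $r(\tilde b_j-\tilde b_{j-1})$. This gives $x_1=r(\xi_1+v_j\cdot\bar\xi+\tilde b_j)$, and we read out with the coefficient $\tilde a_j/r^k$. The output is $G$ on all of $\R^n$, and the cost is at most
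\begin{equation}\label{eq:tour}
n\log(rK)+2\sqrt n+3r\max_j|\tilde b_j|+B/r^k .
\end{equation}

(i) The terms with $|b_j|>|w_j|$ add up on $D$ to an element of $\cP_k$ with coefficients bounded by $CB$. The polynomials
\[
(w\cdot\xi+b)^k=\sigma(w\cdot\xi+b)+(-1)^k\sigma(-w\cdot\xi-b),\qquad |b|<|w|,
\]
span $\cP_k$. Using a fixed basis chosen among them, we may assume $|b_j|\leq|w_j|$ for all $j$, with $K+C$ and $CB$ in place of $K$ and $B$. Now take $r=B^{1/(k+1)}$ in \eqref{eq:tour}.

(ii) After a rotation, $w_j\cdot e_n=0$ for all $j$. The network $\tilde G(\xi)=\sum_ja_j\sigma((w_j+b_je_n)\cdot\xi)$ has no biases. Hence \eqref{eq:tour} with $r=B$ gives $\tilde G\in\cM_{C\log(KB)}$. For $0<\delta<1$, the map $\psi(\xi)=(\xi_1,\dots,\xi_{n-1},1+\delta\xi_n)$ costs $1+\log(1/\delta)$, and $|\tilde G\circ\psi-G|\leq CB\delta$ on $D$. Take $\delta=\eta/(CB)$ and $H=\tilde G\circ\psi$.
\end{proof}

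We use two known approximation results. The first is Jackson's theorem \cite[Chapter 5]{timan}: if $F$ is an extension to $\R^n$ as in the definition of $\cH^s$, then
\begin{equation}\label{eq:jackson}
\min_{g\in\cP_N}\|F-g\|_{C([-1,1]^n)}\leq CN^{-s}\qquad(N\geq1).
\end{equation}
The second holds in every dimension, including $n=1$.

\begin{lemma}[Yang and Zhou {\cite[Corollary 2.4]{yz}}]\label{lem:yz}
Let $F\in\cH^s$ and $0<\eta<1/2$. Then $\|F-G\|_{C(D)}\leq\eta$ for some $G\in\Sigma(K,B)$, where
\[
\begin{aligned}
K&\leq C\eta^{-n/s}, & B&\leq C\eta^{-(s_1-s)/s} && \text{if } s<s_1,\\
K&\leq C\eta^{-2}, & B&\leq C\sqrt{\log(1/\eta)} && \text{if } s\geq s_1.
\end{aligned}
\]
\end{lemma}

The next lemma is the reconstruction formula of Logan and Shepp, with $n-2$ passive variables. We write $\xi=(z,z')\in\R^2\times\R^{n-2}$.

\begin{lemma}\label{lem:ls}
Let $N\geq1$, and let $g\in\cP_N$ satisfy $|g|\leq2$ on $[-1,1]^n$. There are unit vectors $\theta_0,\dots,\theta_N\in\R^2$ and polynomials $g_0,\dots,g_N$ in $n-1$ variables such that
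\[
g(z,z')=\sum_{j=0}^Ng_j(\theta_j\cdot z,z'),\qquad |g_j|+|\nabla g_j|\leq CN^4\ \text{ on }[-1,1]^{n-1}.
\]
\end{lemma}

\begin{proof}
Let $U_i$ be the Chebyshev polynomials of the second kind. By \cite{ls}, the functions $U_i(\theta\cdot z)$ with $i\leq N$ and $|\theta|=1$ span the polynomials in $z$ of degree at most $N$, and for unit vectors $\theta,\theta'$,
\begin{equation}\label{eq:ls}
\frac1\pi\int_{|z|\leq1}U_i(\theta\cdot z)U_{i'}(\theta'\cdot z)\,dz=\delta_{ii'}\frac{U_i(\theta\cdot\theta')}{i+1}.
\end{equation}
Let $\theta_j$ have the angle $j\pi/(N+1)$, and put
\[
g_j(t,z'):=\sum_{i=0}^N\frac{(i+1)U_i(t)}{(N+1)\pi}\int_{|z|\leq1}g(z,z')U_i(\theta_j\cdot z)\,dz .
\]
For fixed $z'$, it suffices to check the identity for $g=U_i(\theta\cdot z)$. By \eqref{eq:ls}, it then reads
\[
U_i(\theta\cdot z)=\frac1{N+1}\sum_{j=0}^NU_i(\theta\cdot\theta_j)U_i(\theta_j\cdot z).
\]
As a function of the angle of $\theta$, $U_i(\theta\cdot z)$ contains only the frequencies $-i,-i+2,\dots,i$, and $U_i(\cos\varphi)$ is the sum of the exponentials with these frequencies. The identity follows, because the average over the $\theta_j$ annihilates every nonzero even frequency of modulus at most $2N$.

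Finally, $|U_i|\leq i+1$ on $[-1,1]$. By \eqref{eq:ls} and the Cauchy--Schwarz inequality, $|g_j|\leq2(N+1)^2$ on the cube. Since $g_j$ has degree at most $N$ in each variable, Markov's inequality bounds its gradient.
\end{proof}

\subsubsection{Lemmas for the lower bounds}

Let $x(t;\xi)$ be the state with input $\xi$. Then $(x(t;\xi),1)=Z(t)(\xi,1)$, where
\[
Z'(t)=\begin{pmatrix}\beta(t)&\gamma(t)\\0&0\end{pmatrix}Z(t),\qquad Z(0)=\mathrm{Id}.
\]
The matrix $Z(t)$ belongs to the group $\mathrm{Aff}$ of invertible matrices of size $n+1$ with last row $(0,\dots,0,1)$. Gronwall's inequality gives the operator norm bound
\begin{equation}\label{eq:gronwall}
\|Z(t)Z(t')^{-1}\|_{\mathrm{op}}\leq\exp\left|\int_{t'}^t(\|\beta\|+|\gamma|)\right|\qquad(t,t'\in[0,T]).
\end{equation}
The following lemma says that a network of small cost has few pivots, and that there are few ways to choose them. Its proof is the usual discretization of a path in a group, as in the \v{S}varc--Milnor lemma.

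\begin{lemma}\label{lem:pivot}
Let $R=J\ell$ with $J,\ell\in\N$. There is a family of at most $e^{C_0R}$ sets $\Lambda\subset\R^n$, each with at most $J$ points, with the following property. For any parameters of cost at most $R$, some $\Lambda$ in the family satisfies
\[
\min_{\zeta\in\Lambda}|x(t;\zeta)|\leq2e^\ell\qquad\text{for all }t\in[0,T].
\]
\end{lemma}

\begin{proof}
The set $\cK_\lambda=\{Y\in\mathrm{Aff}:\|Y\|_{\mathrm{op}},\|Y^{-1}\|_{\mathrm{op}}\leq\lambda\}$ is compact, and $\cK_2$ is a neighbourhood of the identity. Hence $\cK_{2e}\subset\cK_2\Gamma$ for a finite set $\Gamma\subset\mathrm{Aff}$ that depends only on $n$.

Choose $0=t_0\leq\dots\leq t_R=T$ so that each $[t_j,t_{j+1}]$ carries cost at most $1$. We claim that $Z(t_j)=Y_jW_j$, where $Y_j\in\cK_2$, $W_0=\mathrm{Id}$ and $W_{j+1}\in\Gamma W_j$. This follows by induction, because \eqref{eq:gronwall} gives
\[
Z(t_{j+1})W_j^{-1}=Z(t_{j+1})Z(t_j)^{-1}Y_j\in\cK_{2e}.
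\]
There are at most $(\#\Gamma)^R$ possible sequences $(W_j)$. Define $\zeta_j$ by $(\zeta_j,1)=W_j^{-1}e_{n+1}$. For $t_j\leq t\leq t_{j+\ell}$, we have
\[
|x(t;\zeta_j)|\leq|Z(t)Z(t_j)^{-1}Y_je_{n+1}|\leq2e^\ell .
\]
Thus $\Lambda=\{\zeta_0,\zeta_\ell,\dots,\zeta_{(J-1)\ell}\}$ has the required property.
\end{proof}

Next we construct targets that are hard to approximate. Fix $\chi\in C_c^\infty((0,n^{-1/2})^n)$ with $\|\chi\|_2=1$. For $N\in\N$, put
\[
d:=N^n,\qquad\chi_i(\xi):=N^{n/2}\chi(N\xi-n^{-1/2}i),\quad i\in\{0,\dots,N-1\}^n .
\]
These $d$ functions are orthonormal and have disjoint supports in $D$. Define $E:L^2(D)\to\R^d$ by $Ef=(\langle f,\chi_i\rangle)_i$.

\begin{lemma}\label{lem:count}
There is $c_1>0$ with the following property. Given $N$ and at most $e^{d/50}$ affine subspaces of $\R^d$ of dimension at most $d/50$, there is $F\in\cH^s$ such that the distance from $EF$ to each of them exceeds $c_1N^{-s}$. The same holds for affine subspaces of $L^2(D)$, with $F$ in place of $EF$.
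\end{lemma}

\begin{proof}
For $\tau\in\{-1,1\}^d$, put $F_\tau=4c_1N^{-s}d^{-1/2}\sum_i\tau_i\chi_i$. For $0\leq j\leq\lceil s\rceil$, its derivatives of order $j$ are bounded by $Cc_1N^{j-s}$. Hence $F_\tau\in\cH^s$ if $c_1$ is small. It suffices to find $\tau$ at distance greater than $\sqrt d/4$ from each of the rescaled subspaces.

The part of one subspace that lies in the ball of radius $5\sqrt d/4$ about the origin has a $(\sqrt d/4)$-net with at most $11^{d/50}$ points. So the sign vectors within $\sqrt d/4$ of this subspace lie in at most $11^{d/50}$ balls of radius $\sqrt d/2$. Two sign vectors in one such ball differ in at most $d/4$ places. By Hoeffding's inequality, the ball contains at most $2^de^{-d/8}$ sign vectors. Since $e^{d/50}11^{d/50}e^{-d/8}<1$, a suitable $\tau$ exists. The last assertion holds because $E$ is linear and has norm one.
\end{proof}

Let $\Pi_j$ be the orthogonal projection of $L^2(D)$ onto $\cP_j$. By \eqref{eq:jackson}, we can fix an integer $C_1\geq1$ such that $M:=C_1N$ satisfies
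\begin{equation}\label{eq:M}
\|F-\Pi_MF\|_2\leq c_1N^{-s}/3\qquad(F\in\cH^s).
\end{equation}
For $N\geq10(k+1)$, put $M_0:=\lfloor N/10\rfloor-1$. Then $M_0\geq k$ and $\dim\cP_{M_0}\leq(M_0+1)^n\leq d/100$. For $|\theta|=1$ and $b\in\R$, define
\[
\Pi:=\Pi_M-\Pi_{M_0},\qquad\Phi(\theta,b):=\Pi\big[\xi\mapsto\sigma(\theta\cdot\xi-b)\big].
\]

\begin{lemma}\label{lem:proj}
For large $N$, the map $\Phi$ is of class $C^{k+1}$ in $b$ and has the following properties.
\begin{enumerate}[(i)]
\item For any $\zeta\in\R^n$ and $u\in\R$, the vectors $\partial_b^i\Phi(\theta,\theta\cdot\zeta+u)$ with $|\theta|=1$ and $0\leq i\leq k$ span a space of dimension at most $CN^{n-1}$.
\item Let $\cB$ be the convex hull of all vectors $\pm\Phi(\theta,b)$ and $\pm N^{-k-1}\partial_b^{k+1}\Phi(\theta,b)$. Then $\cB$ is compact, and it is covered by at most $e^{d/100}$ balls of $L^2(D)$ of radius $CN^{-s_1}$.
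\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{app}. We now come to the main estimate.

\begin{lemma}\label{lem:lower}
There is $c_2>0$ such that the following holds for large $N$. Suppose that $J,\ell\in\N$ and $R=J\ell$ satisfy
\begin{equation}\label{eq:cond}
J\leq c_2N,\qquad R\leq c_2N^n,\qquad R\,(e^\ell J)^k\leq c_2N^{s_1-s}.
\end{equation}
Then some $F\in\cH^s$ satisfies $\|F-H\|_2>c_1N^{-s}/3$ for all $H\in\cS_R$.
\end{lemma}

\begin{proof}
\emph{Step 1: a subspace for each set of pivots.} For a small constant $c_3$, put
\[
I:=\lfloor c_3N/J\rfloor,\qquad h:=\frac1{NI^k},\qquad u_i:=\operatorname{sgn}(i)\,|i|^{k+1}h\quad(i\in\mathbb Z,\ |i|<I).
\]
For each $\Lambda$ in Lemma \ref{lem:pivot}, let $\cU_\Lambda$ be the span of the vectors
\[
\partial_b^j\Phi(\theta,\theta\cdot\zeta+u_i),\qquad|\theta|=1,\quad\zeta\in\Lambda,\quad|i|<I,\quad0\leq j\leq k .
\]
Lemma \ref{lem:proj}(i) gives $\dim\cU_\Lambda\leq CIJN^{n-1}\leq Cc_3d$. We fix $c_3$ so that this is at most $d/100$. We require $c_2\leq c_3$, so that $I\geq1$ and $N/I\leq CJ$.

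\emph{Step 2: a single neuron.} Let $H\in\cS_R$, and let $\Lambda$ be the set that Lemma \ref{lem:pivot} assigns to its parameters. Fix $t$ and choose $\zeta\in\Lambda$ with $|x(t;\zeta)|\leq2e^\ell$. The affine function $x_1(t;\cdot)$ is not constant, because $Z(t)$ is invertible. Hence
\[
x_1(t;\xi)=\rho\,\big(\theta\cdot(\xi-\zeta)-u\big),\qquad\rho>0,\quad|\theta|=1,\quad\rho|u|\leq2e^\ell .
\]
We claim that, however large $\rho$ is,
\begin{equation}\label{eq:neuron}
\Pi[\sigma(x_1(t;\cdot))]=\rho^k\Phi(\theta,\theta\cdot\zeta+u)\in\cU_\Lambda+C(e^\ell N/I)^k\,\cB .
\end{equation}
If $|u|\geq I/N$, then $\rho\leq2e^\ell N/I$, and the claim is immediate.

Suppose that $|u|<I/N=I^{k+1}h$. Among the mesh points between $0$ and $u$, let $u_i$ be the closest to $u$. Then
\begin{equation}\label{eq:mesh}
|u-u_i|^{k+1}\leq Ch|u|^k .
\end{equation}
For $i=0$, this holds because $|u|<h$. For $i\neq0$, it follows from $|u-u_i|\leq C|i|^kh$ and $|i|^{k+1}h\leq|u|$.

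Expand $\Phi(\theta,\theta\cdot\zeta+u)$ in $u$ about $u_i$. The Taylor polynomial of degree $k$ lies in $\cU_\Lambda$. By the integral form of the remainder, the remainder lies in $|u-u_i|^{k+1}N^{k+1}\cB$. By \eqref{eq:mesh},
\[
\rho^k|u-u_i|^{k+1}N^{k+1}\leq C(\rho|u|)^khN^{k+1}\leq C(e^\ell N/I)^k ,
\]
which proves \eqref{eq:neuron}.

\emph{Step 3: counting.} The set on the right of \eqref{eq:neuron} is closed, convex, symmetric and independent of $t$. We multiply by $\alpha(t)$ and integrate. Since $\int|\alpha|\leq R$ and $N/I\leq CJ$, we obtain
\[
\Pi_MH\in\cP_{M_0}+\cU_\Lambda+CR(e^\ell J)^k\,\cB .
\]
By Lemma \ref{lem:proj}(ii) and \eqref{eq:cond}, the last summand is covered by at most $e^{d/100}$ balls of radius $Cc_2N^{-s}$. Take $c_2$ so small that $Cc_2\leq c_1/3$ and $C_0c_2\leq1/100$. We get a family of at most $e^{C_0R+d/100}\leq e^{d/50}$ affine subspaces of dimension at most $d/50$. This family is independent of $H$, and each $\Pi_MH$ with $H\in\cS_R$ is within $c_1N^{-s}/3$ of one of its members.

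Let $F$ be given by Lemma \ref{lem:count} for this family. Then, for all $H\in\cS_R$,
\[
\tfrac23c_1N^{-s}<\|F-\Pi_MH\|_2\leq\|F-\Pi_MF\|_2+\|F-H\|_2 ,
\]
and \eqref{eq:M} completes the proof.
\end{proof}

For very smooth targets, we use the length of the curve of neurons instead of the pivots.

\begin{lemma}\label{lem:log}
For large $N$, the conclusion of Lemma \ref{lem:lower} also holds with $R=\frac18\log N$.
\end{lemma}

\begin{proof}
Put $\Psi(w,b):=E[\xi\mapsto\sigma(w\cdot\xi+b)]$. We first show that $\Psi$ is smooth on $\{w\neq0\}$, with derivatives of order $q\geq k$ bounded by $C(q)(N/|w|)^{q-k}$. Replace $\sigma$ by a mollification $\sigma_\varepsilon$, so that $|\sigma_\varepsilon^{(k)}|\leq k!$. The $i$-th component of a derivative of order $q$ then has the form
\[
\int\sigma_\varepsilon^{(q)}(w\cdot\xi+b)\,\xi^\nu\chi_i\,d\xi
=\int\sigma_\varepsilon^{(k)}(w\cdot\xi+b)\Big(-\frac{w\cdot\nabla}{|w|^2}\Big)^{q-k}(\xi^\nu\chi_i)\,d\xi ,
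\]
where $\xi^\nu$ is a monomial of degree at most $q$. Its modulus is at most $C(q)(N/|w|)^{q-k}d^{-1/2}$, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ gives the assertion.

Let $H\in\cS_R$, and let $(w(t),b(t))$ be the first row of $Z(t)$. Then $EH=\int_0^T\alpha\,\Psi(w,b)\,dt$. By \eqref{eq:gronwall}, we have $|w|\geq N^{-1/8}$ and $|(w,b)|\leq N^{1/8}$, and the curve $(w,b)$ has length at most $Re^R\leq N^{1/4}$. Cut the curve into $\lceil N^{7/4}\rceil$ arcs of length at most $N^{-3/2}$. Each arc lies within $CN^{-3/2}$ of a point of the lattice $N^{-3/2}\mathbb Z^{n+1}$.

Fix $q\geq k$ with $3q/8\geq s+1$. Let $\cU$ be the span of the derivatives of $\Psi$ of orders $0,\dots,q-1$ at these lattice points. Taylor's theorem on each arc gives
\[
\operatorname{dist}(EH,\cU)\leq CR\,N^{9q/8}N^{-3q/2}\leq CN^{-s-1}\log N .
\]
Moreover, $\dim\cU\leq CN^{7/4}$. There are at most $N^C$ choices for each lattice point, hence at most $\exp(CN^{7/4}\log N)$ choices for $\cU$. Since $d\geq N^2$, Lemma \ref{lem:count} applies for large $N$. It gives $F\in\cH^s$ with
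\[
\|F-H\|_2\geq|EF-EH|>c_1N^{-s}-CN^{-s-1}\log N\geq c_1N^{-s}/3
\]
for all $H\in\cS_R$.
\end{proof}

\begin{remark}\label{rem:shallow}
Siegel and Xu \cite{sx} proved that, for $k\geq0$, the closed symmetric convex hull of $\{(\theta\cdot\xi+b)_+^k:|\theta|=1,\ |b|\leq2\}$ is covered by $2^j$ balls of $L^2(D)$ of radius $Cj^{-(n+2k+1)/(2n)}$. Apply Lemma \ref{lem:count} to the centres of such a cover, suitably scaled, with $j=\lfloor d/50\rfloor$. This shows that the bound on $B$ in Lemma \ref{lem:yz} is optimal for $s<s_1$. For ReLU, the least weight decay penalty over all rescalings of the neurons in \eqref{eq:shallow} is $2\sum|a_j|$, which explains the middle column of Table \ref{table:compare}.

Also, every function $\tanh(w\cdot\xi+b)$ lies in three times the hull for $k=0$. Thus, with $\tanh$ as the activation function, \eqref{eq:ode} needs a cost of at least $c\eta^{-(n+1-2s)/(2s)}$ for $s<(n+1)/2$. The dimension-independent exponent in Theorem \ref{thm:ode} therefore depends on the choice of activation function.
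\end{remark}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:ode}}

\begin{proof}
\emph{Reduction to one output.} Let $A_i\in\R^n$ be the $i$-th row of $A$, and choose $O_i\in SO(n)$ with $O_iA_i=|A_i|e_1$. The substitution
\[
\tilde x=O_ix,\qquad\tilde\alpha=|A_i|^k\alpha_i,\qquad\tilde\beta=O_i\beta O_i^\top,\qquad\tilde\gamma=O_i\gamma
\]
turns the equations for $(x,y_i)$ into those for $m=1$ and $A=(1,0,\dots,0)$, with the input $O_i\xi$. Hence every component of an ODENet of cost $R$ belongs to $\cS_{CR+C}$.

Conversely, let $H_1,\dots,H_m\in\cM_R$. Apply the inverse substitution to the moves for $H_i\circ O_i^\top\in\cM_{R+C}$, with $\alpha_j=0$ for $j\neq i$. The resulting network adds $H_i(\xi)$ to $y_i$ and returns $x$ to $\xi$. Running these $m$ networks in succession realizes $(H_1,\dots,H_m)$ with smooth parameters and cost at most $CR+C$. It therefore suffices to prove upper bounds for $\cM_R$ in $C(D)$ and lower bounds for $\cS_R$ in $L^2(D)$.

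\emph{Upper bounds.} For $s\geq s_0$, they follow at once from Lemma \ref{lem:yz} and Lemma \ref{lem:compile}(i).

Let $s<s_0$ and $F\in\cH^s$. By \eqref{eq:jackson}, there are $N\asymp\eta^{-1/s}$ and $g\in\cP_N$ such that $|F-g|\leq\eta/2$ on $D$ and $|g|\leq2$ on $[-1,1]^n$. Decompose $g$ by Lemma \ref{lem:ls}, and put $\eta'=\eta/(4N+4)$.

By Lipschitz extension, each $g_j/(CN^4)$ belongs to the class $\cH^1$ in dimension $n-1$. Lemma \ref{lem:yz} in that dimension gives a shallow network with $K,B\leq N^C$ that is within $\eta'$ of $g_j$ on the unit ball of $\R^{n-1}$. The point $(\theta_j\cdot z,z')$ lies in this ball whenever $(z,z')\in D$. Substituting it, we obtain an element of $\Sigma(K,B)$ whose weights are all orthogonal to $(\theta_j^\perp,0)$.

By Lemma \ref{lem:compile}(ii), $g_j(\theta_j\cdot z,z')$ is therefore within $2\eta'$ on $D$ of an element of $\cM_{C\log N}$. Adding these $N+1$ functions by \eqref{eq:concat}, we get $H\in\cM_{CN\log N}$ with $\|F-H\|_{C(D)}\leq\eta$.

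\emph{Lower bounds.} Let $N$ be the largest integer with $c_1N^{-s}/3\geq\eta$, so that $N\asymp\eta^{-1/s}$. In each case we give an $R$ for which some $F\in\cH^s$ has $\|F-H\|_2>\eta$ for all $H\in\cS_R$.

If $s<s_0$, put $\delta=s_0-s$ and
\[
J=\lfloor c_2N\rfloor,\qquad\ell=\Big\lfloor\frac{\delta}{2k}\log N\Big\rfloor,\qquad R=J\ell\asymp N\log N .
\]
Then $R=o(N^n)$ and $R(e^\ell J)^k\leq CN^{k+1+\delta/2}\log N$, whereas $s_1-s=k+1+\delta$. So \eqref{eq:cond} holds for large $N$, and Lemma \ref{lem:lower} applies.

If $s_0\leq s<s_1$, then $0<(s_1-s)/(k+1)\leq1$. Put $\ell=1$ and $R=J=\lfloor cN^{(s_1-s)/(k+1)}\rfloor$. Then \eqref{eq:cond} holds if $c\leq c_2$ and $e^kc^{k+1}\leq c_2$, and Lemma \ref{lem:lower} applies again.

If $s\geq s_1$, we take $R=\frac18\log N$ and use Lemma \ref{lem:log}. In all three cases, $R$ has the order stated in \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:res}}

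\begin{proof}
If $\|\beta^{(l)}\|\leq1/2$, the power series of the logarithm gives $\mathrm{Id}+\beta^{(l)}=e^X$ with $\|X\|\leq2\|\beta^{(l)}\|$. The $l$-th layer is then the composition of the time-one maps of \eqref{eq:ode} for the parameters $(0,X,0)$, $(0,0,\gamma^{(l)})$ and $(\alpha^{(l)},0,0)$, in this order. Hence $R_s(\eta)\leq2R_s^{\mathrm{res}}(\eta)$, which gives the lower bounds.

The ODENets used for the upper bounds are compositions of time-one maps in which only one of $\alpha,\beta,\gamma$ is nonzero. The number of these maps is polynomial in $1/\eta$. If the nonzero parameter is $\alpha$ or $\gamma$, the map is one ResNet layer of the same cost. If it is $\beta$, we use $q=\lceil4\|\beta\|\rceil$ layers with $\beta^{(l)}=e^{\beta/q}-\mathrm{Id}$. These satisfy
\[
\|\beta^{(l)}\|\leq e^{\|\beta\|/q}-1\leq2\|\beta\|/q\leq1/2 .
\]
The resulting ResNet has the same output and at most twice the cost, and its depth is polynomial in $1/\eta$.
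\end{proof}

\section{Conclusion}\label{sec3}

We found the exact order of the parameter size that the $(\alpha,\beta,\gamma)$-type ODENet and ResNet need on H\"older balls, for every input dimension $n\geq2$, every smoothness and every positive integer power of ReLU. Below the threshold $s_0$, an optimal network makes about $\eta^{-1/s}$ excursions of logarithmic cost. Between $s_0$ and $s_1$, it sweeps the pivot along a bounded number of segments. From $s_1$ on, the cost is dominated by the initial stretching of the hidden coordinates.

The constants in our estimates depend on $n$, and the cost does not measure how fast the parameters oscillate in time. It remains open how the rates change under a penalty on this oscillation. Our theorems also do not cover ResNets with large steps $\beta^{(l)}$ or errors measured in $L^p$ with $p<2$.

\appendix

\section{Polynomial projections of a neuron}\label{app}

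We prove Lemma \ref{lem:proj}. The expansion of a ridge function in Gegenbauer polynomials is classical \cite{petrushev}, and the final covering step is Maurey's argument \cite{pisier}.

\begin{proof}[Proof of Lemma \ref{lem:proj}]
\emph{An explicit formula.} The slice $D\cap\{\theta\cdot\xi=b\}$ has volume $\mu(b)=\omega(1-b^2)_+^{s_0}$, where $\omega$ is the volume of the unit ball of $\R^{n-1}$. Let $V_j$ be the orthonormal polynomials for the weight $\mu$. The integral of an element of $\cP_{j-1}$ over the slice equals $\mu(b)$ times a polynomial in $b$ of degree at most $j-1$, as one checks on monomials with $\theta=e_1$. Hence $V_j(\theta\cdot\xi)$ is a unit vector of $L^2(D)$ orthogonal to $\cP_{j-1}$. It follows that
\[
\Phi(\theta,b)=\sum_{M_0<j\leq M}f_j(b)V_j(\theta\cdot\xi),\qquad f_j(b):=\int(t-b)_+^kV_j(t)\mu(t)\,dt .
\]
The function $f_j$ vanishes for $b\geq1$, and $f_j^{(k+1)}=(-1)^{k+1}k!\,V_j\mu$. This derivative is continuous because $s_0>0$.

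By the Rodrigues formula, $V_j\mu$ is a constant multiple of the $j$-th derivative of $(1-b^2)_+^{j+s_0}$. Since $j\geq k+1$, the function $f_j$ is a constant multiple of the derivative of order $j-k-1$. Therefore
\begin{equation}\label{eq:formula}
\partial_b^i\Phi(\theta,b)=(1-b^2)_+^{s_1-i}\sum_{M_0<j\leq M}Q_{j,i}(b)V_j(\theta\cdot\xi)\qquad(0\leq i\leq k+1),
\end{equation}
where $Q_{j,i}$ is a polynomial of degree at most $j$.

\emph{Proof of (i).} Put $b=\theta\cdot\zeta+u$ in \eqref{eq:formula}. The factor in front is a scalar, and the sum is a polynomial in $\theta$ of degree at most $2M$ with coefficients in $\cP_M$. The restrictions to the unit sphere of the real polynomials of degree at most $2M$ form a space of dimension at most $CM^{n-1}$. So the values of the sum span a space of at most this dimension.

\emph{Proof of (ii).} By \eqref{eq:formula}, the generators of $\cB$ depend continuously on $(\theta,b)$, vanish for $|b|\geq1$, and lie in a finite-dimensional space. Thus $\cB$ is compact. We first show that
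\begin{equation}\label{eq:norm}
\|v\|_2\leq CN^{-k-1/2}\qquad(v\in\cB).
\end{equation}
We use the identity $\|g(\theta\cdot\xi)\|_2^2=\omega\int_0^\pi g(\cos\varphi)^2\sin^n\varphi\,d\varphi$.

For $|b|\leq1$, the $k$-th derivative of the periodic function $(\cos\varphi-b)_+^k$ has total variation at most $C$. The cosine coefficients of this function are therefore $O(j^{-k-1})$. Truncating its series gives
\[
\|\Phi(\theta,b)\|_2\leq\operatorname{dist}\big(\sigma(\theta\cdot\xi-b),\cP_{M_0}\big)\leq CM_0^{-k-1/2}\leq CN^{-k-1/2}.
\]
Next, suppose that $\sum_{j\leq M}a_j^2=1$. Then $f(\varphi)=\omega\sin^{n-1}\varphi\sum_ja_jV_j(\cos\varphi)$ is a trigonometric polynomial of degree at most $M+n$. Since $2n-2\geq n$, we have $\int_{-\pi}^\pi f^2\leq2\omega$. The Cauchy--Schwarz inequality for its Fourier coefficients gives $|f|\leq CN^{1/2}$. Taking the supremum over $(a_j)$, we obtain
\[
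\|\partial_b^{k+1}\Phi(\theta,b)\|_2\leq k!\,\mu(b)\Big(\sum_{j\leq M}V_j(b)^2\Big)^{1/2}\leq CN^{1/2}.
\]
This proves \eqref{eq:norm}.

We now reduce to finitely many generators. Write $b=\cos\varphi$ with $0\leq\varphi\leq\pi$, and use spherical coordinates for $\theta$. Since $2s_1$ is an integer, \eqref{eq:formula} extends to a vector-valued trigonometric polynomial in $n$ angles, of degree at most $M'=M+2s_1$ in each. Up to sign, the extension takes no new values.

Take a grid of $O(N^n)$ points on the torus with spacing at most $1/(nM')$. By Bernstein's inequality, the maximum modulus of a real trigonometric polynomial of this degree is at most twice its maximum modulus on the grid. Let $\cB_0$ be the symmetric set of generators that correspond to grid points, so that $\#\cB_0\leq C_2d$. For every linear functional, the maximum on $\cB$ is at most twice the maximum on $\cB_0$. Hence $\cB\subset2\operatorname{conv}\cB_0$.

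Finally, any $v\in\operatorname{conv}\cB_0$ is the mean of a random element of $\cB_0$. By \eqref{eq:norm}, the average of $q$ independent copies has mean square distance at most $CN^{-2k-1}/q$ from $v$. The number of possible averages is at most
\[
\binom{\#\cB_0+q}{q}\leq\big(e(1+C_2d/q)\big)^q .
\]
Take $q=\lceil\tau d\rceil$ with a small fixed $\tau>0$. For large $N$, the last bound is at most $e^{d/100}$. The balls of radius $CN^{-k-1/2}d^{-1/2}=CN^{-s_1}$ about the doubled averages then cover $\cB$.
\end{proof}

\end{document}
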